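\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\allowdisplaybreaks[3]

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\err}{\epsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ca}{\mathsf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\textnormal{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\set}[1]{\mathcal{#1}}

\begin{document}

\title{Matching Channel Coding Bounds for\\ Very Noisy Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Colbeck and Renner bounded the size of optimal channel codes in
terms of the smooth $0$-divergence. We sharpen their converse, and the
minimax converse, for the binary symmetric channel at fixed average
error probability and large block-length. If the crossover probability
lies in $[p_0,1/2)$, where $p_0$ is an absolute constant close to
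$1/2$, the new converse matches random coding. It then determines the
optimal code size up to a factor $1+o(1)$: its logarithm is the smooth
$0$-divergence minus an explicit term close to Euler's constant. For
crossover probabilities in $(0,p_0)$ we lower the converse by a
positive constant, but do not match random coding.
\end{abstract}

\section{Introduction}

We ask how many messages can be sent in $n$ uses of the binary
symmetric channel (BSC) with crossover probability $p\in(0,1/2)$.
Messages are equiprobable, and the error probability is averaged over
them. Let $\err^*(n,m)$ be the least error probability of a code with
$m$ codewords, and let $m^*(n,\err)$ be the largest $m$ with
$\err^*(n,m)\le\err$. Logarithms are natural. We write $H_{\rm b}$ for
the binary entropy function, $\Ca(p)=\log2-H_{\rm b}(p)$ for the
capacity, and $\theta=\log\frac{1-p}{p}$.

Wang, Colbeck and Renner \cite{wcr} showed that, for an arbitrary
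channel and $0\le\err'<\err$, the optimal code size satisfies
\begin{equation}\label{eq:wcr}
\sup_{P_X}D_0^{\err'}(P_{XY}\|P_X\times P_Y)-\log\frac1{\err-\err'}
\le\log m^*\le\sup_{P_X}D_0^{\err}(P_{XY}\|P_X\times P_Y),
\end{equation}
where $D_0^\err$ is the smooth $0$-divergence. Their example is the
BSC. Let $D_n(\err)$ denote the divergence for $n$ uses of this channel
with uniform input.

Already $D_n(\err)$ is an upper bound on $\log m^*(n,\err)$. It is the
sphere-packing bound \cite{elias} and the value of the minimax converse
\cite{ppv,saddle}, and nonsignaling codes attain it up to rounding
\cite{matthews}. For fixed $\err$ it is tight up to $O(1)$ \cite{ppv}.
Moulin \cite{moulin} bounded the constant term of $\log m^*(n,\err)$
from both sides, but his bounds do not meet; see also \cite{yke}. For
the Gaussian channel, random codes fall short of the cone-packing bound
by Euler's constant $\gamma\approx0.577$ \cite{taricco,zlatanov}, and
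\cite{taricco} reports a draft that lowers this converse by $0.0529$
nats for equal-energy codes.

In this paper we close the gap for very noisy BSCs. We show that there
is an absolute constant $p_0<1/2$ such that, for every fixed
$p\in[p_0,1/2)$ and $\err\in(0,1)$,
\begin{equation}\label{eq:main}
\log m^*(n,\err)=D_n(\err)-g_p(z_n)+o(1),
\qquad |g_p-\gamma|\le\theta^2/8 .
\end{equation}
Here $g_p$ is an explicit periodic function and $z_n$ is a binomial
quantile. Nothing is assumed about the codes, and $p$ does not vary
with $n$. We have not computed $p_0$; the proof makes it very close to
$1/2$. For every $p\in(0,1/2)$ we obtain the weaker bound
$\log m^*(n,\err)\le D_n(\err)-\frac12p^3(1-2p)^2+o(1)$.

The achievability part of \eqref{eq:main} is ordinary random coding,
and the converse is the new part. It says that, on average over the
radius, Hamming balls around the codewords cover asymptotically no more
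than balls with random centers. A related statement for antipodal
spherical caps at vanishing rate is proved in \cite{hk}.

The proof studies the codewords near a uniformly random word, whose
joint law is unchanged when a random bit of that word is flipped. This
viewpoint comes from competing particle systems \cite{ra,aa}, and we
use it in the manner of Stein's exchangeable pairs \cite{stein}. The
main lemma bounds all dependence among the error patterns of nearby
codewords \emph{linearly} by their pairwise correlations. Its proof
adds noise to the random word, as Ozarow \cite{ozarow} did for multiple
descriptions. We then show that pairwise correlations cost a code more
than higher-order dependence can gain.

Section~\ref{sec:quantity} defines the quantity that appears in both
bounds. Sections~\ref{sec:converse} and~\ref{sec:achiev} give the
converse and the achievability bound. Section~\ref{sec:asymp} derives
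the results at fixed error probability, and Section~\ref{sec:compare}
compares them with earlier ones. The main lemma is proved in the
Appendix.

\section{The Quantity $\bar\err(n,m)$}\label{sec:quantity}

Recall from \cite{wcr} that $D_0^\delta(P\|Q)$ is the supremum of
$-\log\int\Phi\dd Q$ over all $\Phi$ with values in $[0,1]$ and
$\int\Phi\dd P\ge1-\delta$. We use all values of $\delta$ at once.

\begin{dfn}
For real $m>0$, let
\begin{equation}\label{eq:def}
\bar\err(n,m)=\int_0^1\Bigl(1-\exp\bigl(-m\,e^{-D_n(\delta)}\bigr)\Bigr)\dd\delta .
\end{equation}
\end{dfn}

This is continuous and strictly increasing in $m$. For $0\le r\le n$
put $w_r=p^r(1-p)^{n-r}$, and put $w_{n+1}=0$. For $-1\le r\le n$ put
\[
v(r)=2^{-n}\sum_{j=0}^{r}\binom nj,\qquad
F_n(r)=\sum_{j=0}^{r}\binom njw_j ,
\]
and extend $v$ and $F_n$ to $[-1,n]$ by linear interpolation.

\begin{lem}[Properties of $\bar\err$]\label{lem:basic}\
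\begin{enumerate}
\item If $\delta=1-F_n(z)$, then $e^{-D_n(\delta)}=v(z)$.
\item We have
$1-\bar\err(n,m)=\frac{2^n}m\sum_{r=0}^n(w_r-w_{r+1})(1-e^{-mv(r)})$.
\item For a code with $m$ codewords, let $u_r$ be the fraction of words
at distance more than $r$ from every codeword. Maximum-likelihood
decoding succeeds with probability
$\frac{2^n}m\sum_{r=0}^n(w_r-w_{r+1})(1-u_r)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The likelihood ratio decreases with the distance between input and
output, so 1) is the Neyman--Pearson lemma. Since $F_n'=2^nw_rv'$ on
$(r-1,r)$, Part~1) gives
$1-\bar\err=\frac{2^n}m\sum_rw_r(e^{-mv(r-1)}-e^{-mv(r)})$. The success
probability in 3) is $\frac{2^n}m\sum_rw_r(u_{r-1}-u_r)$ with
$u_{-1}=1$. Summation by parts proves 2) and 3).
\end{IEEEproof}

\section{The Converse}\label{sec:converse}

Consider codes of sizes $m_n$ with $\frac1n\log m_n\to\Ca(\alpha)$ for
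some $\alpha\in(0,p]$. Put
\[
\kappa=\log\frac{1-\alpha}\alpha\ge\theta,\qquad \rho=1-2\alpha\le\kappa/2 .
\]
Let $r_n$ be the least integer with $m_nv(r_n)\ge1$. Then
$r_n/n\to\alpha$ and $v(r_n+r)/v(r_n)\to e^{\kappa r}$ for each integer
$r$. Along a subsequence, therefore,
$m_nv(r_n+r)\to\lambda_r=\lambda_0e^{\kappa r}$ with
$\lambda_0\in[1,e^\kappa]$.

Let $Y$ be uniform on $\{0,1\}^n$. List the codewords by increasing
distance from $Y$, breaking ties by index. Let $r_n+\ell_i$ be the
$i$th distance, and call $\ell_i$ the \emph{level} of $i$. At a given
coordinate, put $\sigma_i=1$ if the $i$th codeword agrees with $Y$ and
$\sigma_i=-1$ otherwise. For $i>m_n$ put $\ell_i=\infty$ and
$\sigma_i=1$. Let $\mu$ be the law of $\sigma=(\sigma_i)_i$ at a
uniformly random coordinate, given $Y$.

The pair $(\ell,\mu)$ lies in a compact metrizable space if we allow
the levels $\pm\infty$. It thus converges in law along a further
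subsequence. From now on $(\ell,\mu)$ is this \emph{limit
configuration}, and its \emph{points} are the indices with
$\ell_i<\infty$. We write $\av{\cdot}$ for the average over
$\sigma\sim\mu$, $\E$ for the expectation over $(\ell,\mu)$, and $N_r$
for the number of points of level at most $r$.

\begin{lem}[Properties of the Limit]\label{lem:limit}\
\begin{enumerate}
\item We have $\E N_r\le\lambda_r$ and $u_{r_n+r}\to\Pr(N_r=0)$. Almost
surely, $\mu(\sigma_i=-1)=\alpha$ for every point $i$.
\item (Reversibility) If $\Phi\ge0$ is measurable and invariant under
relabeling of the points, then
\[
\E\av{\Phi(\ell,\mu,\sigma)}=\E\av{\Phi(\ell+\sigma,\mu,-\sigma)} .
\]
\item We have $\E N_{r+1}=e^\kappa\E N_r$. Consequently, for every
$a\ge0$,
\begin{equation}\label{eq:first}
\E\sum_ia(\ell_i-r)\le\lambda_r(1-e^{-\kappa})\sum_{l\in\mathbb Z}a(l)e^{\kappa l}.
\end{equation}
\end{enumerate}
\end{lem}

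\begin{IEEEproof}
At block-length $n$ we have $\E N_r=m_nv(r_n+r)$ and
$\mu(\sigma_i=-1)=(r_n+\ell_i)/n$. The events $\{\ell_i\le r\}$ are
open and closed, so 1) follows with Fatou's lemma. In particular, every
$N_r$ is finite and no level is $-\infty$.

Flipping $Y$ at the random coordinate preserves the joint law of $Y$
and that coordinate. Up to relabeling, it sends $(\ell,\sigma)$ to
$(\ell+\sigma,-\sigma)$ and moves $\mu$ by at most $1/n$ in total
variation. The identity in 2) therefore passes to the limit if $\Phi$
is bounded, depends only on the points below some level, is continuous
in their joint law, and vanishes when their number exceeds some bound.
A monotone class argument gives the general case.

Finally, 2) with $\Phi=\sum_i\one\{\ell_i=l,\sigma_i=1\}$ shows that
the mean number of points of level $l+1$ is $e^\kappa$ times that of
level $l$. This gives 3).
\end{IEEEproof}

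Let $\phi_i=1/(1-\alpha)$ if $\sigma_i=1$ and $\phi_i=-1/\alpha$
otherwise, so that $\av{\phi_i}=0$. Let $P$ be the law under which the
$\sigma_i$ are independent with $P(\sigma_i=-1)=\alpha$. For a finite
set $T$ of points, with marginals $\mu_T$ and $P_T$, define
\[
q_{ij}=\av{\phi_i\phi_j},\qquad
q(T)=\sum_{\{i,j\}\subseteq T,\ i\ne j}q_{ij},\qquad
\Delta_T=\|\mu_T-P_T\|_1 .
\]

\begin{lem}[Pairs Control All Dependence]\label{lem:indep}\
\begin{enumerate}
\item Almost surely, $q_{ij}\ge0$ for all points $i,j$.
\item For every $\nu>0$ there are $\kappa_\nu>0$ and $C_\nu<\infty$,
depending only on $\nu$, with the following property. If
$\kappa\le\kappa_\nu$, then almost surely
$\Delta_T\le C_\nu e^{\nu|T|}q(T)$ for all finite $T$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
This is deferred to the Appendix.
\end{IEEEproof}

A \emph{profile} is a nonincreasing $a:\mathbb Z\to[0,1]$ with
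$\sum_la(l)e^{\kappa l}<\infty$. Put
\[
V_r(a)=\E\prod_i\bigl(1-a(\ell_i-r)\bigr).
\]
The profile $a_0(l)=\one\{l\le0\}$ gives $V_r(a_0)=\Pr(N_r=0)$.

\begin{lem}[Interpolation]\label{lem:interp}
Let $a,a'$ be profiles and $a^s=(1-s)a+sa'$. Suppose that
$\sum_l|\zeta(l)|e^{\kappa l}<\infty$ and
\[
a(l)-a'(l)=e^\kappa\zeta(l+1)-e^{-\kappa}\zeta(l-1),\qquad l\in\mathbb Z.
\]
Then $V_r(a)-V_r(a')=\int_0^1\E[I]\dd s$, where
\begin{equation}\label{eq:I}
I=\sum_x\zeta(\ell_x-r)
\av{\phi_x\prod_{i\ne x}\bigl(1-a^s(\ell_i+\sigma_i-r)\bigr)} .
\end{equation}
\end{lem}

\begin{IEEEproof}
Split \eqref{eq:I} according to the value of $\sigma_x$ and apply
reversibility to each part. This gives
\[
\E[I]=\E\sum_x\bigl(e^{-\kappa}\zeta(\ell_x-r-1)-e^\kappa\zeta(\ell_x-r+1)\bigr)
\prod_{i\ne x}\bigl(1-a^s(\ell_i-r)\bigr),
\]
which is minus the derivative of $V_r(a^s)$ in $s$. All sums converge
absolutely by \eqref{eq:first}.
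\end{IEEEproof}

Put $f_i=1-a^s(\ell_i-r-1)$ and
$d_i=a^s(\ell_i-r-1)-a^s(\ell_i-r+1)\ge0$. The $i$th factor in
\eqref{eq:I} is $f_i+d_i\one\{\sigma_i=1\}$. Expanding over finite sets
$S$ of points yields
\begin{equation}\label{eq:expand}
I=\sum_x\zeta(\ell_x-r)\sum_{S\not\ni x}
\av{\phi_x\one\{\sigma_S\equiv1\}}
\prod_{i\in S}d_i\prod_{i\notin S\cup\{x\}}f_i .
\end{equation}
The bracket is $0$ for $S=\emptyset$ and $\alpha(1-\alpha)q_{xi}$ for
$S=\{i\}$. If $\alpha\ge1/3$, its modulus is at most
$3\Delta_{S\cup\{x\}}$ for every $S$.

We next choose a slowly varying profile. Let $\beta\in(0,1/14]$ and
assume $\kappa\le\beta/8$, which implies $\alpha\ge1/3$. Define
\[
a_1(l)=\min\bigl\{1,e^{-2\beta(\lceil l/2\rceil+k_*)}\bigr\},
\]
where the real number $k_*>0$ is chosen so that
\begin{equation}\label{eq:balance}
\sum_{l\ \rm even}\bigl(a_0(l)-a_1(l)\bigr)e^{\kappa l}=0 .
\end{equation}
The sum is continuous in $k_*$, negative at $k_*=0$, and at least
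$1-e^{-2\beta k_*}e^\beta/(e^\beta-1)$. So $k_*$ exists and is bounded
in terms of $\beta$ alone. The sum over odd $l$ is $e^{-\kappa}$ times
\eqref{eq:balance}, and also vanishes. Hence \eqref{eq:first} gives
$\E\sum_ia_1(\ell_i-r)\le\lambda_r$.

Fix $K>0$ and let $\omega(r)=e^{-\theta\max\{r,-K\}}$. On the event
$\{N_{r-1}=0\}$ put
\[
b_i=e^{-\beta(\ell_i-r)}\le1,\qquad B_r=\sum_ib_i,\qquad
Q_r=\sum_{i<j}q_{ij}b_ib_j .
\]
We measure the total correlation by
\[
\Sigma=\sum_{r\in\mathbb Z}\omega(r)\,
\E\left[\one\{N_{r-1}=0\}\frac{Q_r}{(1+B_r)^2}\right]\ge0 .
\]
The $q_{ij}$ are bounded, so the expectation is
$O(\min\{1,\lambda_r\})$ by \eqref{eq:first}, and $\Sigma$ is finite.
The next two lemmas show that correlation costs at least a multiple of
$\Sigma/\kappa$, while replacing $a_0$ by $a_1$ has an effect of order
$\Sigma$.

\begin{lem}[Thinning]\label{lem:thin}
There are absolute constants $\beta$ and $c>0$ such that, for $\kappa$
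below an absolute constant,
\[
\sum_r\omega(r)\bigl(V_r(a_1)-e^{-\lambda_r}\bigr)\ge c\,\Sigma/\kappa .
\]
\end{lem}

\begin{IEEEproof}
Let $t_k=e^{-2\kappa k}$ and
\[
U_k=\sum_r\omega(r)\bigl(V_{r+2k}(t_ka_1)-e^{-\lambda_r}\bigr).
\]
Each difference has modulus at most $\min\{1,\lambda_r\}$, so the $U_k$
are bounded. For $k\ge1$ we have $1-y\ge e^{-y/(1-t_k)}$ on $[0,t_k]$,
and Jensen's inequality gives
$V_{r+2k}(t_ka_1)\ge e^{-\lambda_r/(1-t_k)}$. Therefore
\begin{equation}\label{eq:Uinf}
\varliminf_{k\to\infty}U_k\ge0 .
\end{equation}

Apply Lemma~\ref{lem:interp} with $t=t_k$ and
\[
a(l)=ta_1(l),\qquad a'(l)=te^{-2\kappa}a_1(l-2),\qquad
\zeta(l)=te^{-\kappa}a_1(l-1).
\]
Writing $I_{k,r,s}$ for \eqref{eq:I}, we get
\begin{equation}\label{eq:Udiff}
U_k-U_{k+1}=\sum_r\omega(r-2k)\int_0^1\E[I_{k,r,s}]\dd s .
\end{equation}
Put $\hat a_i=a_1(\ell_i-r-1)$ and $A=\sum_i\hat a_i$. Since
$e^{-2\beta}a_1(l)\le a_1(l+2)\le a_1(l)$, both values
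$a^s(\ell_i-r\pm1)$ lie between $e^{-2\beta}t\hat a_i$ and
$e^{2\beta}t\hat a_i$. Thus
\begin{equation}\label{eq:smooth}
d_i\le5\beta t\hat a_i,\qquad f_i\ge1-2t\hat a_i,\qquad
f_i+2d_i\le1-t\hat a_i/2 .
\end{equation}
Let $\Pi=\sum_{x\ne i}q_{xi}\hat a_xd_i/t$. Neither $A$ nor $\Pi$
depends on $k$.

The terms of \eqref{eq:expand} with $|S|=1$ are nonnegative. If
$tA\le1/4$, their products of the $f_i$ are at least $1/2$. For
$|S|\ge2$, Lemma~\ref{lem:indep} bounds the bracket by an absolute
constant times $2^{|S|}q(S\cup\{x\})$. A pair counted in
$q(S\cup\{x\})$ is either $\{i,j\}\subseteq S$, or it is $\{x,i\}$ and
$S$ contains a further point $j$. Summing over the other elements of
$S$ gives $\prod_{h\ne x,i,j}(f_h+2d_h)\le e^{3/2-tA/2}$. Moreover,
\eqref{eq:smooth} gives
\[
\sum_{x,i,j\ \rm distinct}t\hat a_xd_id_j(q_{xi}+q_{ij})\le10\beta t^3A\Pi .
\]
Hence, with positive absolute constants $c_1,C_1$ that do not depend on
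$\beta$,
\begin{equation}\label{eq:Ilower}
I_{k,r,s}\ge t_k^2\,\Pi\,
\bigl(c_1\one\{t_kA\le1/4\}-C_1\beta\,t_kA\,e^{-t_kA/2}\bigr).
\end{equation}

Fix $r$, $s$ and the configuration, and let $e^{-\kappa}\le\chi<1$.
The numbers $\Omega_k=\chi^k\omega(r-2k)t_k^2$ satisfy
$e^{-5\kappa}\le\Omega_{k+1}/\Omega_k\le1$. Let $k_0$ be the least
$k\ge0$ with $t_kA\le1/4$. Then
$\sum_{k\ge k_0}\Omega_k\ge\Omega_{k_0}/(5\kappa)$, whereas
\[
\sum_{k\ge0}\Omega_k\,t_kA\,e^{-t_kA/2}
\le\Omega_{k_0}\Bigl(\sum_{j\ge0}e^{-2\kappa j}
+\sum_{j\ge1}e^{7\kappa j}\exp(-e^{2\kappa j}/16)\Bigr)
\le\frac{C_2\Omega_{k_0}}\kappa
\]
with $C_2$ absolute. We now fix $\beta\le1/14$ so that
$C_1C_2\beta\le c_1/10$. As $t_{k_0}\ge1/(8(1+A))$ and $\omega$ is
nonincreasing, \eqref{eq:Ilower} yields
\begin{equation}\label{eq:summed}
\sum_k\chi^k\omega(r-2k)I_{k,r,s}
\ge\frac{c_1}{640\kappa}\,\omega(r)\,\chi^{k_0}\frac{\Pi}{(1+A)^2}.
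\end{equation}

Take expectations, integrate over $s$ and sum over $r$. The order does
not matter, because \eqref{eq:I} gives
$\E|I_{k,r,s}|=O(\min\{1,\lambda_{r-2k}\})$. By \eqref{eq:Udiff}, the
left side of \eqref{eq:summed} becomes
$U_0-(1-\chi)\sum_{k\ge1}\chi^{k-1}U_k$. Let $\chi\uparrow1$. Then
\eqref{eq:Uinf} and monotone convergence give
\[
U_0\ge\frac{c_1}{640\kappa}\sum_r\omega(r)\int_0^1
\E\left[\frac\Pi{(1+A)^2}\right]\dd s .
\]
On $\{N_{r-1}=0\}$ the ratio $\hat a_i/b_i$ lies between two positive
absolute constants, and $d_i/t\ge(1-s)(1-e^{-2\beta})\hat a_i$. The
right side is therefore at least $c\,\Sigma/\kappa$.
\end{IEEEproof}

From here on $\beta$ is fixed, and $c,C$ denote positive absolute
constants that may change from line to line.

\begin{lem}[Smoothing]\label{lem:smoothing}
For $\kappa$ below an absolute constant,
\[
\sum_r\omega(r)\,|V_r(a_0)-V_r(a_1)|\le C\,\Sigma .
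\]
\end{lem}

\begin{IEEEproof}
Let $\nu=\beta/400$ and
\[
G_r=\one\{N_{r-1}=0\}\min\{1,e^{\nu B_r}Q_r\},\qquad
\Sigma'=\sum_r\omega(r)\E G_r .
\]
Like $\Sigma$, the sum $\Sigma'$ is finite. We bound the left side by
$C\Sigma'$, and then $\Sigma'$ by $C\Sigma$.

\emph{Step 1.} Apply Lemma~\ref{lem:interp} with $a=a_0$, $a'=a_1$ and
\[
\zeta(l+1)=e^{-\kappa(l+1)}
\sum_{l'\le l,\ l'\equiv l\ ({\rm mod}\ 2)}
\bigl(a_0(l')-a_1(l')\bigr)e^{\kappa l'} .
\]
The full sum over each parity class vanishes, so
$|\zeta(l)|\le Ce^{-\beta l}$. There is an absolute integer $j_0\ge0$
with $a^s(l)=1$ and $\zeta(l)=0$ for $l\le-j_0$. Consider $I$ at the
threshold $r+j_0$. It vanishes unless $N_{r-1}=0$, and in that case
\[
|\zeta(\ell_x-r-j_0)|\le Cb_x,\qquad d_i\le Cb_i,\qquad
a^s(\ell_i\pm1-r-j_0)\ge c\,s\,b_i .
\]
From \eqref{eq:I} we get
$\int_0^1|I|\dd s\le C\int_0^1B_re^{-csB_r}\dd s\le C$. From
\eqref{eq:expand} and Lemma~\ref{lem:indep} with a parameter $\nu'$,
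using $f_i+d_i\le1$, we get
\[
|I|\le CC_{\nu'}(1+B_r)Q_r\exp\Bigl((e^{\nu'}-1)\sum_id_i\Bigr).
\]
For a small enough absolute $\nu'$ this is at most $Ce^{\nu B_r}Q_r$.
Thus $|V_{r+j_0}(a_0)-V_{r+j_0}(a_1)|\le C\,\E G_r$. Since
$\omega(r+j_0)\le\omega(r)$, the sum in the lemma is at most
$C\Sigma'$.

\emph{Step 2.} Let $\Theta_r=1/B_r+Q_r/B_r^2$, taken to be $\infty$ if
$B_r=0$ or $N_{r-1}>0$. Let $\eta_0$ be a small absolute constant. If
$G_r>0$ and $\Theta_r>\eta_0$, then $B_r<2/\eta_0$ or
$Q_r>\eta_0B_r^2/2$. It follows that $G_r\le CQ_r/(1+B_r)^2$, so these
configurations contribute at most $C\Sigma$ to $\Sigma'$. It suffices
to prove
\begin{equation}\label{eq:diffuse}
\E\bigl[G_r\one\{\Theta_r\le\eta_0\}\bigr]\le\tfrac14\E G_{r-1},
\end{equation}
for then $\Sigma'\le C\Sigma+\Sigma'/4$.

Under $\mu$, the variable $M_r=\sum_ib_i\sigma_i/B_r$ has mean
$\rho\le\beta/8$ and variance at most $\Theta_r$. If
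$\Theta_r\le\eta_0$, Chebyshev's inequality gives
$\mu(M_r\le\beta/3)\ge1/2$. Let primes denote quantities computed from
$(\ell+\sigma,\mu,-\sigma)$ at the threshold $r-1$. Then $b_i'=b_i$ if
$\sigma_i=-1$ and $b_i'=e^{-2\beta}b_i$ otherwise. Hence
\[
B_r\le(1+3\beta)B',\qquad Q_r\le2Q',\qquad \Theta'\le2\Theta_r,\qquad
M'=\tanh(\beta-\operatorname{artanh}M_r).
\]
In particular, $M_r\le\beta/3$ implies $M'\ge\beta/2$. By
reversibility, the left side of \eqref{eq:diffuse} is at most
\[
2\,\E\Bigl[\one\{\Theta\le2\eta_0\}\,
\min\{1,2e^{(1+3\beta)\nu B}Q\}\ \mu(M\ge\beta/2)\Bigr],
\]
where all quantities are now taken at the threshold $r-1$. We show that
the integrand is at most $G_{r-1}/8$. Assume $\Theta\le2\eta_0$, so
that $B\ge1/(2\eta_0)$.

If $Q\ge e^{-\nu B}$, then $G_{r-1}=1$, and Chebyshev's inequality
gives $\mu(M\ge\beta/2)\le1/8$.

If $Q<e^{-\nu B}$, the minimum is at most $2e^{3\beta\nu B}G_{r-1}$.
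Let $S$ contain each point $i$ independently with probability $b_i$.
Given a $\sigma$ with $M\ge\beta/2$, the sum $\sum_{i\in S}\sigma_i$
has mean at least $\beta B/2$ and variance at most $B$. It is thus at
least $\beta B/3$ with probability at least $1/2$. If $\sigma$ is drawn
from $P$ instead, Bernstein's inequality bounds the probability of this
last event by $e^{-\beta^2B/60}$. Lemma~\ref{lem:indep}, with
$e^{\nu'}-1=\nu/2$, bounds the mean of $\Delta_S$ by $CQe^{\nu B/2}$.
Therefore
\[
\mu(M\ge\beta/2)\le2e^{-\beta^2B/60}+Ce^{-\nu B/2}.
\]
Both $\beta^2/60$ and $\nu/2$ exceed $3\beta\nu$. For small $\eta_0$
the integrand is again at most $G_{r-1}/8$, which proves
\eqref{eq:diffuse}.
\end{IEEEproof}

\begin{thm}[Converse]\label{thm:converse}
There is an absolute constant $p_0<1/2$ with the following property.
Let $p\in[p_0,1/2)$, and let $m_n$ be integers with
$\frac1n\log m_n\to R\in[\Ca(p),\Ca(p_0)]$. Then, for every $\eta>0$
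and all large $n$,
\begin{equation}\label{eq:converse}
\err^*(n,m_n)\ge\bar\err(n,e^{-\eta}m_n).
\end{equation}
\end{thm}

\begin{IEEEproof}
Suppose that \eqref{eq:converse} fails along a subsequence, and pass to
a limit configuration of optimal codes. Here $R=\Ca(\alpha)$ with
$\alpha\in[p_0,p]$. Choose $p_0$ so that Lemmas~\ref{lem:thin}
and~\ref{lem:smoothing} apply and $c/\kappa\ge C$ for all
$\alpha\ge p_0$. Then
\[
\sum_r\omega(r)\bigl(V_r(a_0)-e^{-\lambda_r}\bigr)\ge(c/\kappa-C)\Sigma\ge0 .
\]
The union bound gives $V_r(a_0)-e^{-\lambda_r}\ge-\lambda_r^2$.
Replacing $\omega(r)$ by $e^{-\theta r}$ therefore lowers the sum by at
most $\sum_{r<-K}e^{-\theta r}\lambda_r^2$. Letting $K\to\infty$ gives
\begin{equation}\label{eq:poisson}
\sum_re^{-\theta r}\bigl(V_r(a_0)-e^{-\lambda_r}\bigr)\ge0 .
\end{equation}

By Lemma~\ref{lem:basic},
\[
\err^*(n,m_n)-\bar\err(n,m_n)
=\frac{2^n}{m_n}\sum_{r=0}^n(w_r-w_{r+1})\bigl(u_r-e^{-m_nv(r)}\bigr).
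\]
The last factor is at least $-\min\{1,(m_nv(r))^2\}$. Since
$v(r-1)/v(r)\le r/(n-r+1)$, we have $m_nv(r_n+r)\le Ce^{3\kappa r/4}$
for $r\le0$ and large $n$. As $0<\theta\le\kappa$, Fatou's lemma
applies. With $W_n=2^nw_{r_n}/m_n$, it turns \eqref{eq:poisson} into
\[
\err^*(n,m_n)\ge\bar\err(n,m_n)-o(W_n).
\]
The interval of $\delta$ between $1-F_n(r_n)$ and $1-F_n(r_n-1)$ has
length $(\lambda_0-\lambda_{-1}+o(1))W_n$. On it, $m_ne^{-D_n(\delta)}$
is bounded away from $0$ and $\infty$. By \eqref{eq:def}, the
difference $\bar\err(n,m_n)-\bar\err(n,e^{-\eta}m_n)$ is thus at least a
fixed positive multiple of $W_n$. So \eqref{eq:converse} holds for
large $n$ in the subsequence, a contradiction.
\end{IEEEproof}

\section{Achievability}\label{sec:achiev}

The matching bound is not new. It is a slight relaxation of the exact
random coding formula \cite{ppv}; see \cite{ef} for its relation to
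hypothesis testing on general channels.

\begin{thm}[Achievability]\label{thm:achiev}
For every $p\in(0,1/2)$ and all positive integers $n$ and $m$, we have
$\err^*(n,m)\le\bar\err(n,m)$.
\end{thm}

\begin{IEEEproof}
For independent uniform codewords, $u_r$ has mean
$(1-v(r))^m\le e^{-mv(r)}$. Now compare Parts~2) and~3) of
Lemma~\ref{lem:basic}.
\end{IEEEproof}

\emph{Remark:} By Lemma~\ref{lem:basic}, $m(1-\bar\err(n,m))$ increases
with $m$. Under the assumptions of Theorem~\ref{thm:converse}, the two
theorems therefore give
$1-\err^*(n,m_n)=(1+o(1))(1-\bar\err(n,m_n))$. This includes the rates
in $(\Ca(p),\Ca(p_0)]$, where both sides are exponentially small.

\section{Asymptotic Analysis}\label{sec:asymp}

We now fix $\err\in(0,1)$ and define $z_n$ by $F_n(z_n)=1-\err$. Then
$z_n=np+O(\sqrt n)$ and $D_n(\err)=-\log v(z_n)$. Let $e^{\psi(z)}$ be
the linear interpolation of $j\mapsto e^{\theta j}$, $j\in\mathbb Z$.

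\begin{dfn}[The Gap]
For real $z$, let $g_p(z)$ be the root $g$ of
\[
\Gamma(z,g)=\int_{-\infty}^\infty
\Bigl(\one\{y\le0\}-\exp\bigl(-e^{\psi(z+y)-\psi(z)-g}\bigr)\Bigr)\dd y=0 .
\]
\end{dfn}

The function $\Gamma$ is continuous, has period $1$ in $z$, and
strictly decreases in $g$. If $\psi(z)$ were $\theta z$, it would equal
$(\gamma-g)/\theta$. Hoeffding's lemma gives
$0\le\psi(z)-\theta z\le\theta^2/8$. So the root exists, is unique, and
satisfies $|g_p(z)-\gamma|\le\theta^2/8$.

\begin{thm}[Optimal Code Size]\label{thm:size}
For every $p\in[p_0,1/2)$ and $\err\in(0,1)$,
\[
\log m^*(n,\err)=D_n(\err)-g_p(z_n)+o(1).
\]
The inequality ``$\ge$'' holds for every $p\in(0,1/2)$.
\end{thm}

\begin{IEEEproof}
For $m=e^{D_n(\err)-g}$, Lemma~\ref{lem:basic} gives
\[
\bar\err(n,m)-\err=\int\left(\one\{y\le0\}
-\exp\Bigl(-e^{-g}\frac{v(z_n+y)}{v(z_n)}\Bigr)\right)F_n'(z_n+y)\dd y ,
\]
where $F_n'$ is the left derivative. By the local limit theorem,
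$F_n'(z_n+y)/F_n'(z_n)$ is bounded and tends to $1$ locally uniformly
in $y$. The difference between $v(z_n+y)/v(z_n)$ and
$e^{\psi(z_n+y)-\psi(z_n)}$ tends to $0$ locally uniformly.

The ratios $v(r)/v(r-1)$ are bounded below by a constant larger than
$1$ up to $r=n(p+1/2)/2$. Beyond that radius, $v(r)/v(z_n)$ is
exponentially large in $n$. The tails of the integral are therefore
uniformly small, and
\[
\frac{\bar\err(n,m)-\err}{F_n'(z_n)}=\Gamma(z_n,g)+o(1)
\]
uniformly for bounded $g$.

Fix $\eta>0$ and put $m_n^\pm=\exp(D_n(\err)-g_p(z_n)\pm\eta)$. For
large $n$ we obtain $\bar\err(n,m_n^-)<\err<\bar\err(n,m_n^+)$.
Theorem~\ref{thm:achiev} gives $m^*(n,\err)\ge\lfloor m_n^-\rfloor$. If
$p\ge p_0$, Theorem~\ref{thm:converse} with $R=\Ca(p)$ gives
$\err^*(n,\lceil e^\eta m_n^+\rceil)>\err$. Deleting a worst codeword
shows that $\err^*(n,m)$ is nondecreasing in $m$, so
$m^*(n,\err)\le e^\eta m_n^+$. Let $\eta\downarrow0$.
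\end{IEEEproof}

For smaller $p$ we still have Part~1) of Lemma~\ref{lem:indep}. We
combine it with a count of multiply covered words, in the spirit of van
Wee \cite{vanwee}.

\begin{thm}[A Converse for Every BSC]\label{thm:all}
For every $p\in(0,1/2)$ and $\err\in(0,1)$,
\[
\log m^*(n,\err)\le D_n(\err)-\tfrac12p^3(1-2p)^2+o(1).
\]
\end{thm}

\begin{IEEEproof}
Take an optimal code of size $m=m^*(n,\err)$, and define $z_n'$ by
$mv(z_n')=1$. Summation by parts gives
$F_n(z_n')=\frac{2^n}m\sum_r(w_r-w_{r+1})\min\{1,mv(r)\}$. By
Lemma~\ref{lem:basic},
\begin{equation}\label{eq:excess}
F_n(z_n')-F_n(z_n)\ge\frac{2^n}m\sum_r(w_r-w_{r+1})
\bigl(u_r-(1-mv(r))^+\bigr).
\end{equation}
All terms are nonnegative, so $z_n'\ge z_n$. The lower bound in
Theorem~\ref{thm:size} gives $z_n'-z_n=O(1)$. Within any subsequence,
pass to a limit configuration; it has $\alpha=p$. The coefficient of
the term $r_n+r$ in \eqref{eq:excess} is
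$(1+o(1))F_n'(z_n)/\lambda_r$. Hence, for each $r$,
\begin{equation}\label{eq:oneterm}
\varliminf_{n\to\infty}(z_n'-z_n)\ge\frac{V_r(a_0)-(1-\lambda_r)^+}{\lambda_r}.
\end{equation}

Let $N^-$ count the points with $\ell_i\le r+1$ and $\sigma_i=-1$. Since
$q_{ij}\ge0$, two given points both have sign $-1$ with probability at
least $p^2$. If $N_{r+1}\ge1$, then
\[
\av{(N^--1)^+}\ge\frac{\av{N^-(N^--1)}}{N_{r+1}}\ge p^2(N_{r+1}-1).
\]
Reversibility gives $\E(N_r-1)^+\ge p^2(\E N_{r+1}-1)$. Using
Lemma~\ref{lem:limit} and $p^2e^\theta<1$, we find
\[
V_r(a_0)=1-\E N_r+\E(N_r-1)^+\ge1-\lambda_r+p^2(\lambda_{r+1}-1).
\]
Choose $r$ with $\lambda_r\le1+p\rho/2<\lambda_{r+1}$. If
$\lambda_r\le1$, the right side of \eqref{eq:oneterm} is at least
$p^3\rho/2$. Otherwise $V_r(a_0)\ge p\rho-(\lambda_r-1)\ge p\rho/2$,
and the same bound holds. Finally,
$D_n(\err)-\log m=\log v(z_n')-\log v(z_n)$, and $\log v$ has slope at
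least $1-e^{-\theta}-o(1)\ge\rho-o(1)$ on $[z_n,z_n']$. Since
$\rho=1-2p$, the theorem follows.
\end{IEEEproof}

\section{Comparison with Existing Bounds for the BSC}\label{sec:compare}

The converse in \eqref{eq:wcr} is at least $D_n(\err)$, and the minimax
converse equals $D_n(\err)$. By Theorem~\ref{thm:all}, neither is tight
in the constant term for any $p\in(0,1/2)$. For $p\ge p_0$,
Theorem~\ref{thm:size} replaces the two constants of \cite{moulin} by
the exact value. In that range the best code carries a fraction
$e^{-g_p(z_n)}+o(1)$, about $0.56$, of the messages that the minimax
converse allows.

Two limitations remain. First, our converses are asymptotic, and the
compactness argument gives no rate for the $o(1)$ terms. Second, the
matching converse needs $\kappa$ to be small. It does not reach the
value $p=0.11$ used as an example in \cite{wcr}, for which we have only
Theorem~\ref{thm:all}. We expect \eqref{eq:main} to hold for all
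$p\in(0,1/2)$, but have not proved this.

\appendix

This appendix contains the proof of Lemma~\ref{lem:indep}. For a finite
set $S$ of points put
\[
L_S=\prod_{i\in S}e^{-\kappa\sigma_i}=\prod_{i\in S}(1-\rho\phi_i),
\qquad J_S=\av{L_S}-1 .
\]
We claim that almost surely, for all finite $S$, all points $x\notin S$
and all $\set E\subseteq\{\pm1\}^S$,
\begin{equation}\label{eq:key}
\rho\av{\phi_x\bigl(\one_{\set E}(\sigma_S)
+L_S\one_{\set E}(-\sigma_S)\bigr)}\le J_S .
\end{equation}
This holds for every $\alpha\in(0,1/2)$. We prove it by an entropy
argument and then deduce the lemma.

\emph{Proof of \eqref{eq:key}.} Fix $S$, $x$ and $\set E$, and put
$T=S\cup\{x\}$. Consider the distribution of $\mu_T$ on the event that
all indices in $T$ are points. It suffices to prove \eqref{eq:key} for
each $\mu^0$ in its support, and $\av\cdot$ now refers to $\mu^0$. By
convergence in law, there are sets of at least $2^n/n$ words on which
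the law $\mu_T$ at block-length $n$ tends uniformly to $\mu^0$. Let
$Y_0$ be uniform on such a set, and let $X_i$ be the $i$th closest
codeword to $Y_0$.

For $U\subseteq T$, the \emph{$U$-pattern} of a coordinate at a word
$y$ records, by signs, which of the $X_i$, $i\in U$, agree with $y$
there. Mark each coordinate independently with a small probability $t$.
Obtain $Y_1$ from $Y_0$ by flipping the marked coordinates whose
$S$-pattern at $Y_0$ lies in $\set E$. Obtain $Y_2$ from $Y_1$ by
flipping the other marked coordinates. Below, $\lesssim$ and $\gtrsim$
ignore terms $O(t^2n)+o(n)$.

We begin with lower bounds on entropy. For
$\set F\subseteq\{\pm1\}^U$ let
\[
\Lambda(U,\set F)=\av{\one_{\set F}(\sigma_U)
\Bigl(1+\kappa\sum_{i\in U}\sigma_i\Bigr)-\one_{\set F}(-\sigma_U)L_U}.
\]
Take $(j,U,\set F)$ to be either $(1,T,\set E\times\{\pm1\})$ or
$(2,S,\set E^c)$. In both cases
\begin{equation}\label{eq:gain}
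H(Y_j,X_U)-H(Y_{j-1},X_U)\gtrsim tn\,\Lambda(U,\set F).
\end{equation}
Indeed, the left side is $H(Y_j|Y_{j-1},X_U)-H(Y_{j-1}|Y_j,X_U)$.
Conditioning on $Y_0$ as well shows that the first term is
$\gtrsim tn\,\mu^0_U(\set F)(1+\log\frac1t)$.

We bound the second term by the cross entropy against the following
rule for guessing $Y_{j-1}$. A coordinate whose $U$-pattern $\tau$ at
$Y_j$ satisfies $-\tau\in\set F$ is flipped, independently, with
probability $tL_U(\tau)$. No other coordinate is flipped. A coordinate
that was really flipped, from the pattern $\sigma_U$, costs
$\log\frac1t-\kappa\sum_{i\in U}\sigma_i$. All the remaining
coordinates together cost
$\lesssim tn\av{\one_{\set F}(-\sigma_U)L_U}$. Subtracting gives
\eqref{eq:gain}.

We turn to upper bounds. Let $\bar d$ be the Hamming distance minus
$\alpha n$, and let $Z(y)=\sum_{x'}e^{-\kappa\bar d(x',y)}$, summed over
the code. For uniform $y$ its mean is
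$m_ne^{-n\Ca(\alpha)}=e^{o(n)}$. The laws of $Y_0$ and $Y_2$ are at
most $n$ times the uniform law, so $Z(Y_0)$ and $Z(Y_2)$ have means at
most $e^{o(n)}$. The Gibbs and Jensen inequalities give
\[
H(X_i|Y_2)\le\log\E Z(Y_2)+\kappa\,\E\bar d(X_i,Y_2)\lesssim tn\,\kappa\av{\sigma_i}.
\]
Therefore
\begin{equation}\label{eq:up1}
H(Y_2,X_S)\lesssim n\log2+tn\,\kappa\sum_{i\in S}\av{\sigma_i}.
\end{equation}

Next, call a codeword $x'$ \emph{$\eta$-close at $y$} if the empirical
pattern law of $(X_S,x')$ at $y$ is within $\eta$ of $\mu^0$ in total
variation. Except with exponentially small probability, at most $2tn$
coordinates are marked. In that case $X_x$ is $3t$-close at $Y_1$, and
every codeword that is $3t$-close at $Y_1$ is $5t$-close at $Y_0$. If
$x'$ is $5t$-close at $Y_0$, independence of the marks gives
\[
\E\bigl[e^{-\kappa\bar d(x',Y_1)}\,\big|\,Y_0\bigr]
\le e^{-\kappa\bar d(x',Y_0)}
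\exp\Bigl(tn\av{\one_{\set E}(\sigma_S)(e^{-\kappa\sigma_x}-1)}+O(t^2n)\Bigr).
\]
Apply the Gibbs and Jensen inequalities to the codewords that are
$3t$-close at $Y_1$, a set determined by $(Y_1,X_S)$. The exceptional
event changes the entropy by $o(n)$, and we obtain
\begin{equation}\label{eq:up2}
H(X_x|Y_1,X_S)\lesssim
tn\av{\one_{\set E}(\sigma_S)(\kappa\sigma_x-\rho\phi_x)}.
\end{equation}

Start from $H(Y_0,X_T)\ge n\log2-\log n$. Apply \eqref{eq:gain} with
$j=1$, remove $X_x$ using \eqref{eq:up2}, apply \eqref{eq:gain} with
$j=2$, and compare with \eqref{eq:up1}. Divide by $tn$, and let
$n\to\infty$ and then $t\downarrow0$. The terms linear in the
$\kappa\sigma_i$ cancel, leaving
\[
1-\av{\one_{\set E}(-\sigma_S)L_T}-\av{\one_{\set E^c}(-\sigma_S)L_S}
+\rho\av{\one_{\set E}(\sigma_S)\phi_x}\le0 .
\]
Since $L_T=L_S(1-\rho\phi_x)$, this is \eqref{eq:key}.

\emph{Proof of Part 1).} For $\set E=\emptyset$ the argument needs no
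point $x$, and gives $J_S\ge0$ for all finite $S$. In particular,
$\rho^2q_{ij}=J_{\{i,j\}}\ge0$.

\emph{Proof of Part 2).} Assume $\alpha\ge1/3$, and let $\|\cdot\|$
denote the norm of $L^1(P)$. Put $\pi_S=\mu_S/P_S$ and
$\xi_S(\sigma)=\pi_S(-\sigma)-\pi_S(\sigma)$. Since
$P_S(-\sigma)=L_S(\sigma)P_S(\sigma)$, the $P$-mean of $\xi_S$ is
$J_S$. For a function $f$ on $\{\pm1\}^T$, with $T=S\cup\{x\}$, write
$\partial_xf(\tau)=f(1,\tau)-f(-1,\tau)$, where the first argument is
$\sigma_x$. Averaging over one coordinate at a time gives
\begin{equation}\label{eq:poincare}
\|f-\E_Pf\|\le\tfrac12\sum_{x\in T}\|\partial_xf\| .
\end{equation}

The left side of \eqref{eq:key} equals
\[
\rho\,\E_P\bigl[\one_{\set E}(\tau)\bigl(\partial_x\pi_T(\tau)
+\partial_x\pi_T(-\tau)\bigr)\bigr]
=-\rho\,\E_P[\one_{\set E}\,\partial_x\xi_T].
\]
For $\set E=\{\pm1\}^S$ it also equals $J_S-J_T$. So
$\rho\,\partial_x\xi_T$ has mean $J_T-J_S$, and by \eqref{eq:key} its
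negative part has mean at most $J_S$. Hence
\[
\rho\|\partial_x\xi_T\|\le J_T+J_S .
\]
Let $k=|T|$ and $J^*=\max_{U\subseteq T}J_U$. Applying this bound and
\eqref{eq:poincare} to each $U\subseteq T$ gives
$\|\xi_U\|\le2kJ^*/\rho$.

The relation $\pi_S=(1-\alpha)\pi_T(1,\cdot)+\alpha\pi_T(-1,\cdot)$
yields the identity
\[
\rho\,\partial_x\pi_T=(1-\alpha)\,\xi_T(-1,\cdot)+\alpha\,\xi_T(1,\cdot)-\xi_S .
\]
Thus $\rho\|\partial_x\pi_T\|\le e^\kappa\|\xi_T\|+\|\xi_S\|\le6kJ^*/\rho$.
A second use of \eqref{eq:poincare} gives
$\Delta_T=\|\pi_T-1\|\le3k^2J^*/\rho^2$. Expand $L_U$ in products of
the $\phi_i$, and note that
$|\av{\prod_{i\in U}\phi_i}|\le3^{|U|}\Delta_U$ for nonempty $U$. We
arrive at
\begin{equation}\label{eq:boot}
\Delta_T\le3k^2\Bigl(q(T)
+9\sum_{U\subseteq T,\ |U|\ge3}(3\rho)^{|U|-2}\Delta_U\Bigr).
\end{equation}

Let $C_0=54\cdot216$, and assume $e^{C_0\rho}\le2$. Fix a finite set
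$T_0$ of points and increase every $q_{ij}$ by some $\eta>0$, which
preserves \eqref{eq:boot}. There is then a least finite $\Upsilon\ge0$
such that $\Delta_T\le\Upsilon|T|^2e^{C_0\rho|T|}q(T)$ for all
$T\subseteq T_0$. Since $(j+2)^2\le9^j$ for $j\ge1$, the sum in
\eqref{eq:boot} is at most
\[
\Upsilon q(T)\sum_{j\ge1}\binom{k-2}j(3\rho)^j(j+2)^22^{j+2}
\le4\Upsilon q(T)\bigl(e^{54\rho k}-1\bigr)
\le\frac{4\Upsilon}{216}\,q(T)\,e^{C_0\rho k}.
\]
Substituting in \eqref{eq:boot} gives $\Upsilon\le3+\Upsilon/2$, so
$\Upsilon\le6$. Letting $\eta\downarrow0$, we conclude that
\[
\Delta_T\le6|T|^2e^{C_0\rho|T|}q(T)
\]
for every finite $T$. This proves Part~2) as soon as also
$C_0\rho\le\nu/2$.

\end{document}
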